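# HARDNESS AND TRACTABILITY OF NETWORKED POMDPS WITH PARTIAL ONLINE STATE INFORMATION: SHARP QUERY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a partially observable Markov decision process (POMDP) with partial online state information (OSI), the agent reads $k$ of the $d$ sub-states at each step. We ask how large $k$ must be when each sub-state is redrawn, with independent noise, by a rule that depends on the action and on at most $m$ parents. For fixed $m$ and a fixed alphabet, polynomially many episodes in $d$ and the horizon suffice if and only if $k\ge m$. The upper bound allows an unknown graph and competes with all adaptive policies. We then let some rules be known and give the others a parametric form. When that form is fixed up to an unknown bias, we determine the threshold exactly. For logistic rules, one query per step identifies the dynamics step by step, yet polynomial sample complexity requires $\lceil m/2\rceil$ queries. This many suffice if only the biases are unknown. One more suffices if the graph and the bounded weights are unknown too. All results concern sample complexity, not running time.

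## 1 INTRODUCTION

A scheduler can probe only a few wireless channels, and a vehicle can inspect only a few roads. Shi et al. (2023) modeled such problems as POMDPs with **partial OSI** and asked how much state information makes learning tractable. They showed that hiding a single sub-state can force exponentially many episodes.

They also gave two tractable classes. One assumes an additional revealing sensor, and its regret bound is exponential in the number $d$ of sub-states. The other assumes that the sub-states do not interact, and it restricts the queries of the benchmark policy. Neither gives a bound polynomial in $d$ for channels that interfere or for roads that feed into one another. Appendix A discusses further related work.

Such systems are large, but their interactions are local. This leads to our question:

**How many queries per step are needed to learn a network of interacting sub-states from polynomially many episodes?**

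**Our Contributions:** The table gives the answer for four kinds of unknown rules. Here $m$, the alphabet and the weight bound are fixed. The network may also contain arbitrary known rules.

| Unknown rules | Least sufficient $k$ |
|---|---|
| Arbitrary, at most $m$ parents, graph unknown | $m$ |
| NOR of $m$ known parents, unknown failure probability | $m$ |
| Logistic, $m$ known nonzero weights, unknown bias | $\lceil m/2\rceil$ |
| Logistic, at most $m$ parents, graph and bounded weights unknown | $\lceil m/2\rceil$ or $\lceil m/2\rceil+1$ |

**First,** we show that $m-1$ queries can require **exponentially many episodes in the horizon**, even if the graph is known and every rule has at most $m$ parents (Theorem 1).

**Second,** we give **one algorithm for all four rows** (Theorem 2). It competes with all history-dependent query and action policies. The case $m=1$ covers independent sub-states with an unrestricted benchmark.

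**Third,** we prove a **dichotomy** for binary rules that are known up to a bias (Theorem 3). Learning is tractable exactly when the queries identify the rule *with its input distribution treated as unknown*. This may seem too demanding, since earlier steps already determine that distribution. However, we construct networks that amplify an exponentially small estimation error to a constant and conceal it throughout.

## 2 PROBLEM FORMULATION

### 2.1 The Networked POMDP with Partial OSI

States lie in $\Sigma^d$, there are $A$ actions, and an episode has $H$ steps starting from a known state. At step $h$, the agent queries a set $I_h$ of at most $k\ge1$ sub-states and sees their values in $s_h$. It then takes an action $a_h$. The reward is a known $[0,1]$-valued function of the step, the query, the answer and the action. The transition is

$$\mathbb P_h(s'\mid s,a)=\prod_{i=1}^d f_{h,i,a}(s'_i\mid s).$$

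We call $(h,i,a)$ a *site* and $f_{h,i,a}$ its *rule*. The *parents* of a rule are the coordinates of $s$ on which it depends. At each site, the learner is told either the rule or one of the following classes containing it.

**Class 1 (Tables).** $\mathcal T_m$ contains all rules with at most $m$ parents.

**Class 2 (Logistic rules).** Here $\Sigma=\{0,1\}$. The class $\mathcal L_{m,\lambda}$ contains the rules with at most $m$ parents and odds

$$f(1\mid x)/f(0\mid x)=\exp\Big(\theta_0+\sum_j\theta_jx_j\Big),\qquad \|\theta\|_1\le\lambda .$$

**Class 3 (Unknown bias).** Here $\Sigma=\{0,1\}$, and the $m$ parents and a function $\kappa:\{0,1\}^m\to[0,\infty)$ are known. The class $\mathcal B_\kappa$ contains the rules with odds $z\kappa(x)$, where $z\in[1/2,2]$ and $x$ lists the values of the parents.

### 2.2 Performance Metric

A policy chooses queries and actions from the whole history. It is $\epsilon$-optimal if its expected total reward $V^\pi$ is at least $\max_{\pi'}V^{\pi'}-\epsilon$.

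Fix $k$ and a class, and consider all networks whose unknown rules belong to that class. The class is *tractable with $k$ queries* if some learner finds an $\epsilon$-optimal policy in every such network, with probability $1-\delta$, from $\mathrm{poly}(d,H,A,1/\epsilon,\log(1/\delta))$ episodes.

## 3 PERILS OF MISSING ONE PARENT: A LOWER BOUND

**Theorem 1. (Intractability below the in-degree)** *Fix $m\ge2$ and $k<m$. For every $n$, there is a family of binary networks with a common known graph, all rules in $\mathcal T_m$, $A=2$, $d=O_m(1)$ and $H=O_m(n)$, with the following property. Finding a $1/2$-optimal policy with probability $2/3$ in every member requires at least $2^n/3-1$ episodes.*

### 3.1 Key Proof Ideas for Theorem 1

**Idea I (Hide the computation):** The network compares $n$ actions with a password. It stores each intermediate bit as a parity of shares and refreshes the shares faster than the agent can read them.

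**Idea II (Hide the unknown rule):** Each password bit is added at the root of an $m$-ary parity tree with random leaves. With $m-1$ queries per level, the agent always misses at least one leaf.

The proof is in Appendices B and C.

## 4 TRACTABILITY UNDER LOCALLY TESTABLE RULES

Given a distribution $\mu$ on states and a rule $f$, draw $x\sim\mu$ and $y\sim f(\cdot\mid x)$. Let $\nu_J(\mu,f)$ be the law of $(x_J,y)$. We call a class *$(k,\Gamma,p)$-testable* if, for all its rules $f,f'$ and all distributions $\mu,\mu'$,

$$\Big(\mathbb E_\mu\|f(\cdot\mid x)-f'(\cdot\mid x)\|_1\Big)^p\le\Gamma\max_{|J|\le k}\|\nu_J(\mu,f)-\nu_J(\mu',f')\|_1. \tag{1}$$

Because $\mu'$ is arbitrary, an error at an earlier step cannot excuse a wrong rule at this one.

**Lemma 1.** *(i) If $k\ge m$, then $\mathcal T_m$ is $(k,4|\Sigma|,2)$-testable. (ii) If $k\ge\lceil m/2\rceil+1$, then $\mathcal L_{m,\lambda}$ is $(k,4\lambda e^{2\lambda},2)$-testable. (iii) If only $\theta_0$ is unknown, then (ii) holds for $k\ge\lceil m/2\rceil$.*

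**Algorithm 1** Local Elimination. A model *survives* if none of its rules has been deleted. Repeat the following steps.

- *Step-1:* Find a policy $\pi$ whose values in two surviving models differ by more than $\epsilon/2$. If there is none, return an optimal policy of any surviving model.
- *Step-2:* For each site $(h,i,a)$ and each $J$ with $|J|\le k$, run $n_0$ episodes. Follow $\pi$ before step $h$, query $J$, play $a$, and then query $i$. Let $\hat\nu_J$ be the empirical law of the two answers.
- *Step-3:* At each site, delete $f$ unless some $\mu'$ satisfies $\max_J\|\nu_J(\mu',f)-\hat\nu_J\|_1\le\eta$.

**Theorem 2. (Sample complexity)** *Suppose that every unknown rule lies in a known $(k,\Gamma,p)$-testable class of rules with at most $m$ parents, where $\Gamma,p\ge1$. With suitable $n_0$ and $\eta$, Algorithm 1 returns an $\epsilon$-optimal policy with probability $1-\delta$ after*

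$$\tilde O\!\left(H^2A\,(d|\Sigma|)^{2m+k+1}\,\Gamma^2\left(\frac{16H^2dA|\Sigma|^{2m}}{\epsilon}\right)^{2p}\right)$$

*episodes.*

Appendix D proves both statements. With Theorem 1, they show that $\mathcal T_m$ is tractable if and only if $k\ge m$.

## 5 HARDNESS AND TRACTABILITY UNDER PARAMETRIC RULES

For Classes 2 and 3, a rule can no longer be hidden perfectly.

**Proposition 1. (One query identifies each step)** *Consider two networks with the same known rules and the same classes at their other sites, all of Class 2 or 3. Suppose that the answers in steps $1,\dots,h$ have the same law in both under every one-query policy. Then $(s_1,\dots,s_h)$ has the same law in both under every action sequence.*

Identification does not give tractability. For a function $g$ on $\{0,1\}^m$, let $g_J$ be its marginal, obtained by summing over the coordinates outside $J$. We call $\kappa$ *$k$-maskable* if there are functions $\omega\ge0$ and $\gamma$ on $\{0,1\}^m$ with $\kappa\omega\not\equiv0$, $\operatorname{supp}\gamma\subseteq\operatorname{supp}\omega$, and

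$$\gamma_J=0,\qquad(\kappa\gamma)_J=(\kappa\omega)_J\qquad\text{for all }|J|\le k. \tag{2}$$

Informally, a change in the input distribution can cancel every visible effect of a change in the bias.

**Theorem 3. (Dichotomy)** *Fix $\kappa$ and $k$.*

*(i) If $\kappa$ is not $k$-maskable, then $\mathcal B_\kappa$ is tractable with $k$ queries.*

*(ii) If $\kappa$ is $k$-maskable, then there are families of networks with unknown rules in $\mathcal B_\kappa$, $A=2$ and $d,H\le\mathrm{poly}(n)$ on which finding a $1/2$-optimal policy with probability $2/3$ requires $2^{\Omega(n)}$ episodes. Their known rules have at most $k+2$ parents. Their biases $z$ can be confined to any fixed neighborhood of $1$.*

**Corollary 1. (Thresholds)** *The least $k$ giving tractability is:*

- *$m$ for $\mathcal B_\kappa$ with $\kappa(x)=\mathbf 1\{x=0\}$;*
- *$\lceil m/2\rceil$ for $\mathcal B_\kappa$ with $\kappa(x)=\exp(\sum_{j=1}^m\theta_jx_j)$ and all $\theta_j\ne0$;*
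- *either $\lceil m/2\rceil$ or $\lceil m/2\rceil+1$ for $\mathcal L_{m,\lambda}$, for every $\lambda>0$.*

The known rules in Theorem 3 include parity gates. These can be removed at the cost of a constant factor in $m$ and larger weights.

**Corollary 2. (All-logistic networks)** *Fix $k$. The $2^{\Omega(n)}$ lower bound also holds for networks with $d,H\le\mathrm{poly}(n)$ in which every rule is logistic, with at most $6k+1$ parents and weights $O(n)$.*

### 5.1 Key Proof Ideas for Theorem 3

**Idea I (Let the network cancel the bias):** The network keeps a hidden integer $N$ whose law depends on $z$. It uses $N$ to choose the inputs of the unknown rule, so that the law of the agent's view does not depend on $z$.

**Idea II (Gain information for free):** The network also simulates an output of the rule from $N$. It then swaps the simulated output for the real one. This restores the law of $N$, keeps $N$ independent of the view, and leaves a spare sample.

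**Idea III (Double the signal):** The spare samples produce a new $N$ that can conceal twice the deviation $z-1$. The first deviation is exponentially small and needs no concealment. After $n$ doublings the network knows its sign, while the agent does not.

The proofs are in Appendices E and F.

## 6 DISCUSSION AND CONCLUSION

With independent transition noise, the amount of OSI needed is set by the unknown local rules and does not grow with the network. It can also be much larger than the amount needed for identification.

Three questions remain. One is the gap of a single query for $\mathcal L_{m,\lambda}$. Another is the threshold when *every* rule is logistic with bounded weights, since our lower bounds use exact or very steep logic gates. The last is computation: Algorithm 1 searches over all models and policies.

## REFERENCES

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.

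J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

F. Chen, Y. Bai, and S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990, 2022.

C. K. Chow. On the characterization of threshold functions. *FOCS*, 1961.

L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. arXiv:1705.11107, 2017.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.

M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

J. Lee, A. Agarwal, C. Dann, and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.

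Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

I. Murray, Z. Ghahramani, and D. MacKay. MCMC for doubly-intractable distributions. *UAI*, 2006.

R. Ostrovsky and M. Yung. How to withstand mobile virus attacks. *PODC*, 1991.

M. Shi, Y. Liang, and N. Shroff. Theoretical hardness and tractability of POMDPs in RL with partial online state information. arXiv:2306.08762, 2023. Revised as *Near-optimal partially observable reinforcement learning with partial online state information*.

A. Strehl, C. Diuk, and M. Littman. Efficient structure learning in factored-state MDPs. *AAAI*, 2007.

W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes. *COLT*, 2019.

M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

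## A MORE RELATED WORK

Factored MDPs are learnable when the whole state is seen (Kearns & Koller, 1999; Strehl et al., 2007). Guarantees for revealing, stable and hindsight-observable POMDPs depend on the number of latent states or on a rank (Liu et al., 2022; Chen et al., 2022; Lee et al., 2023). Both can be exponential in $d$ here. Ben-David & Dichterman (1998) and Hamilton et al. (2017) learn from a few coordinates per sample, without control.

Several ingredients of our proofs come from earlier work:

- The password construction is the combination lock of Krishnamurthy et al. (2016) and Shi et al. (2023).
- Appendix B is a variant of the private circuits of Ishai et al. (2003), against a moving adversary as in Ostrovsky & Yung (1991).
- Algorithm 1 follows the model-elimination approach of Sun et al. (2019).
- The test in Lemma 1(ii) is a reweighted form of interaction screening (Vuffray et al., 2016).
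- Proposition 1 uses the argument of Chow (1961).
- The swap in Appendix E resembles the exchange algorithm of Murray et al. (2006). We know of no earlier use of it to conceal and amplify a parameter.

## B HIDING A COMPUTATION FROM THE QUERIES

A *program* is a Boolean circuit arranged in rounds. Each wire is a fair coin, a gate applied to at most two wires of the previous round, or a *public bit*. A public bit is an action or the output of an unknown rule. Identity gates carry values between rounds.

We implement a program as a network, calling the state at one step a *layer*. Unused sub-states are $0$. In the last layer of a round, each wire is stored as $w$ *shares* whose parity is its value. A coin wire consists of $w$ fresh fair bits.

**Gates.** Let the inputs of a gate have shares $(\alpha_i)$ and $(\alpha'_j)$. Expanding over $\mathbb F_2$ writes its value as $\bigoplus_{i,j}\tau_{ij}(\alpha_i,\alpha'_j)$. For an identity gate, $\tau_{ij}$ reads only $\alpha_i$. For a public bit, $\tau_{11}$ is that bit and the other terms vanish.

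Call each pair $(i,j)$ a *worker*, and give every two workers a common fresh fair bit, their *mask*. Worker $(i,j)$ computes $v_{ij}$, the parity of $\tau_{ij}$ and all its masks. *Row* $i$ then computes the output share $\bigoplus_jv_{ij}$. The masks cancel in the total parity. With binary parity trees, a round takes $D=O(\log w)$ layers. Each sub-state of this gadget belongs to a worker or to a row, with each mask assigned to one of its two workers. We take $w>3kD$.

**Trees.** We also attach parity *trees* to stored shares, with one level per layer. The parents of unknown rules will be tree nodes whose values are determined by wire values and coin shares. The output of an unknown rule is copied forward until the next round begins. A last binary tree computes the program's output in sub-state $1$ at step $H$. The only reward is the value of this sub-state, paid if it is queried.

Fix all queries and actions of an episode. A share is *covered* if:

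1. it, or a sub-state of the row producing it, is queried;
2. a worker that reads it has a queried sub-state; or
3. it lies below a queried tree node.

Cases 1 and 2 cover at most $3kD$ shares of any wire. A wire is *open* if all its shares are covered.

**Lemma 2.** *Condition on all wire values and all coin shares. The law of the answers then depends only on the public bits, the covered coin shares, and the values of the open wires. This dependence does not involve the unknown rules.*

*Proof.* The masks are independent of everything conditioned on. We generate the queried sub-states and covered shares one gadget at a time.

Call a worker queried if one of its sub-states is queried. Its inputs are covered or public, so they are already available. Draw all masks of the queried workers and compute their sub-states.

Condition on these masks and on all earlier gadgets. The masks among the remaining workers make their values $v_{ij}$ uniform, subject only to the total parity being the wire's value. We need these values only in rows whose share is covered. If the wire is open, sample them using its value. Otherwise some row is not needed. That row contains an unqueried worker because $w>kD$, so the needed values are independent fair bits.

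Finally, every queried tree node is a parity of covered shares. ∎

Under an adaptive policy $\pi$, the probability of a transcript $\tau$ factors as

$$\Pr^\pi(\tau)=\pi(\tau)\cdot\Pr(\text{the answers in }\tau\text{, with its queries and actions fixed in advance}), \tag{3}$$

where $\pi(\tau)$ is the product of the policy's choice probabilities. The same holds conditionally on any random variable that the agent cannot influence.

## C PROOF OF THEOREM 1

It suffices to take $k=m-1$. Let $w$ be a large power of $m$, and choose $L>D$ with $m^L\ge w$. The unknown bits are $\beta_0,\dots,\beta_n$.

To obtain $\beta_t$, the program draws $m^L/w$ coins and passes them only through identity gates in the next round. Their shares are the leaves of a complete $m$-ary parity tree of depth $L$. In place of the root we put the unknown rule, which outputs the public bit

$$y_t=\beta_t\oplus(\text{parity of its }m\text{ parents}).$$

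The program recovers $\beta_t$ from $y_t$ and the coins. For $t\ge1$ it then reads one action $g_t$ and updates a flag. Its output is

$$o=\beta_0\wedge\mathbf 1\{(g_1,\dots,g_n)=(\beta_1,\dots,\beta_n)\}.$$

This takes $d=O_m(1)$ and $H=O_m(n)$.

**One leaf stays uncovered.** Fix the queries and actions. For one tree, number the layers so that its leaves are in layer $0$. A query in layer $j\in\{0,\dots,L-1\}$ covers at most $m^j$ of its leaves. Queries in other layers cover none, since $D<L$. Hence at most

$$(m-1)\sum_{j<L}m^j=m^L-1$$

leaves are covered. The covered leaves and the bits $y_t$ are therefore independent fair bits, whatever $\beta$ is. The only other wire that can be open is the output. By Lemma 2, the law of the answers depends on $\beta$ only through $o$.

**Counting episodes.** Let the null model have all $\beta_t=0$. Let the hard models have $\beta_0=1$ and a uniformly random password $(\beta_1,\dots,\beta_n)$. Run the learner for $T$ episodes, and then run its output policy once.

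By (3), every history containing no correct guess has the same probability in the hard model and the null model. So a correct guess occurs with probability at most $(T+1)2^{-n}$, averaged over passwords. The optimal value is $1$, so a successful learner makes this probability at least $1/3$. ∎

## D PROOFS OF LEMMA 1 AND THEOREM 2

### D.1 Proof of Lemma 1

Let $\Delta$ be the maximum in (1). Consider a function of $y$ and at most $k$ coordinates of $x$, bounded in absolute value by $C$. Its means under $(\mu,f)$ and $(\mu',f')$ differ by at most $C\Delta$.

**(i)** Let $e_y$ be the indicator vector of $y$, and put

$$\psi=\|e_y-f'(\cdot\mid x)\|_2^2-\|e_y-f(\cdot\mid x)\|_2^2 .$$

Each term lies in $[0,2]$ and involves at most $m$ coordinates of $x$. The mean of $\psi$ is $\mathbb E_\mu\|f-f'\|_2^2$ under $(\mu,f)$, and it is nonpositive under $(\mu',f')$. Thus $\mathbb E_\mu\|f-f'\|_2^2\le4\Delta$. Cauchy–Schwarz gives (1).

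**(ii)** Write $f(x)=f(1\mid x)$, and let $\theta,\theta'$ be the parameters of $f,f'$. Split the parents of $f'$ into sets $P,Q$ of size at most $\lceil m/2\rceil$. With $x_0=1$, put

$$u=e^{-\theta'_Q\cdot x_Q},\qquad v=e^{\theta'_0+\theta'_P\cdot x_P},\qquad \ell=\sum_{j\ge0}(\theta_j-\theta'_j)x_j,\qquad \psi=\ell\,\big(yu-(1-y)v\big).$$

Since $f'=v/(u+v)$, the mean of $\psi$ under $(\mu',f')$ is zero. Under $(\mu,f)$ it equals

$$\mathbb E_\mu\big[(u+v)\,\ell\,(f-f')\big]\ge4e^{-\lambda}\,\mathbb E_\mu(f-f')^2,$$

because the logistic function is increasing and $1/4$-Lipschitz.

Expand $\ell$. Each resulting term, $x_jyu$ or $x_j(1-y)v$, involves at most $\lceil m/2\rceil+1$ coordinates and is at most $e^\lambda$. The absolute coefficients sum to at most $4\lambda$. Hence $4\mathbb E_\mu(f-f')^2\le4\lambda e^{2\lambda}\Delta$, which gives (1).

**(iii)** Now $\ell$ is constant, so each term involves at most $\lceil m/2\rceil$ coordinates. ∎

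### D.2 Proof of Theorem 2

Set

$$\zeta=\frac{\epsilon}{16H^2dA|\Sigma|^{2m}},\qquad \eta=\frac{\zeta^p}{2\Gamma},\qquad R=\big\lceil H(d|\Sigma|)^{2m}\log_2(1/\zeta)\big\rceil .$$

Take $n_0=\tilde O(|\Sigma|^{k+1}/\eta^2)$. With probability $1-\delta$, all empirical laws in the first $R$ iterations are then $\eta$-accurate in $\ell_1$. Assume this event.

The true rules $f^*$ survive. Let $\mu_h^\pi$ be the true law of $s_h$ under $\pi$. By (1), every surviving rule $f$ at step $h$ satisfies

$$\mathbb E_{\mu_h^\pi}\|f-f^*\|_1\le\zeta\quad\text{for every policy }\pi\text{ already used.} \tag{4}$$

When the algorithm stops, the chosen model values every policy within $\epsilon/2$ of the truth. Its optimal policy is therefore $\epsilon$-optimal.

It remains to count iterations. If Step-1 selects $\pi$, some surviving model errs on $V^\pi$ by more than $\epsilon/4$. Coupling its transitions with the true ones, coordinate by coordinate, gives

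$$\epsilon/4<H\sum_{h,i,a}\mathbb E_{\mu_h^\pi}\|f_{h,i,a}-f^*_{h,i,a}\|_1 .$$

So at some site the function $g=\|f-f^*\|_1\le2$ has $\mathbb E_{\mu_h^\pi}g>4|\Sigma|^{2m}\zeta$. This function depends only on a set $U$ of $\min(2m,d)$ coordinates.

For each step $h$, each set $U$ of this size and each $u\in\Sigma^U$, let $q(h,U,u)$ be the maximum of $\zeta$ and the probabilities $\mu_h^{\pi'}(x_U=u)$ over earlier policies $\pi'$. At the site above, (4) gives $q(h,U,u)g(u)\le2\zeta$ for all $u$. Hence some $u$ has $\mu_h^\pi(x_U=u)>2q(h,U,u)$.

Every iteration thus more than doubles one of at most $H(d|\Sigma|)^{2m}$ nondecreasing numbers in $[\zeta,1]$. There are at most $R$ iterations, each using $O(HAd^{k+1}n_0)$ episodes. ∎

## E PROOF OF THEOREM 3

### E.1 The Tractable Case

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $F,G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^p\le\Gamma|F|$ for some $p$ and $\Gamma$.

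Apply it on the set of $(\mu,\mu',z,z')$, where $\mu,\mu'$ are laws of the $m$ parents. Let $F$ be the maximum in (1) and $G$ the expectation in (1). Suppose that $F=0<G$ at some point, and put $\alpha=\mu/(1+z\kappa)$ and $\alpha'=\mu'/(1+z'\kappa)$. Then $z\ne z'$, $\kappa\alpha\not\equiv0$, and

$$\alpha_J=\alpha'_J,\qquad z(\kappa\alpha)_J=z'(\kappa\alpha')_J\qquad(|J|\le k).$$

It follows that $\omega=\alpha+\alpha'$ and $\gamma=\frac{z'+z}{z'-z}(\alpha-\alpha')$ witness $k$-maskability. So if $\kappa$ is not $k$-maskable, the class is testable, and Theorem 2 proves (i).

For (ii), fix $\omega,\gamma$ as in (2), scaled so that $\sum_x\omega(x)(1+\kappa(x))=1$. Fix $x^*$ with $\kappa(x^*)\omega(x^*)>0$. Constants below may depend on these objects and on $k$.

### E.2 Step-1: Call the Rule without Revealing Its Bias

Let $c_N=\rho^{|N|}$ for $N\in\mathbb Z$. Choose $\rho<1$ so close to $1$ that $(1/\rho-1)|\gamma|\le\omega/2$. Then

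$$W(x,R):=\omega(x)c_R+\gamma(x)(c_{R+1}-c_R)\ge\omega(x)c_R/2 .$$

For $z\in(\rho,1/\rho)$, define the probability law $p_z(N)=c_Nz^N/C(z)$, where $C(z)$ normalizes.

Given $N$, a *call* has three steps.

1. Draw $(x,u)\in\{0,1\}^m\times\{0,1\}$ from $\Pi(x,u\mid N)=\kappa(x)^uW(x,N-u)/c_N$, with $0^0=1$.
2. Feed $x$ to the unknown rule, which returns $y$ with odds $z\kappa(x)$.
3. Set $N'=N-u+y$.

Steps 1 and 3 do not use $z$. For $|J|\le k$, (2) gives

$$W(\cdot,R)_J=c_R\,\omega_J,\qquad(\kappa W(\cdot,R))_J=c_{R+1}(\kappa\omega)_J .$$

Thus $\Pi$ is a probability kernel. Moreover, **for every $N$**, the pair $(x_J,u)$ has the same law $\bar\nu_J$, given by

$$\bar\nu_J(\cdot,0)=\omega_J,\qquad\bar\nu_J(\cdot,1)=(\kappa\omega)_J. \tag{5}$$

Suppose that $N\sim p_z$, and put $R=N-u=N'-y$. Then

$$\Pr(R,x,u,y)=\frac{z^RW(x,R)\,(z\kappa(x))^{u+y}}{C(z)\,(1+z\kappa(x))}. \tag{6}$$

This is symmetric in $u$ and $y$. Exchanging $(N,u)$ with $(N',y)$ therefore preserves the joint law. In particular, $N'\sim p_z$.

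### E.3 Step-2: Collect Spare Samples

A *phase* starts from $N_0\sim p_z$ and makes $M$ calls with the same $z$. Call $t$ produces $(x_t,u_t,y_t,N_t)$. The *tape* lists the bits $u_t$ for which $x_t=x^*$, **from last to first**. For the analysis, we extend it by infinitely many fresh bits with odds $z\kappa(x^*)$.

**Lemma 3.** *Fix sets $J_t$ of size at most $k$. The views $((x_t)_{J_t},y_t)$ are independent with laws $\bar\nu_{J_t}$. The tape is i.i.d. with odds $z\kappa(x^*)$ and is independent of the views.*

*Proof.* The calls form a stationary Markov chain. By (6), we may generate it backward. Draw $N_M\sim p_z$. For $t=M,\dots,1$, draw $(x_t,y_t)$ from $\Pi(\cdot\mid N_t)$, draw a fresh $u_t$ with odds $z\kappa(x_t)$, and set $N_{t-1}=N_t-y_t+u_t$.

In this description we may draw an i.i.d. tape first and take its next entry as $u_t$ whenever $x_t=x^*$. Condition on the whole tape, on $N_t$ and on all calls after $t$. By (5), view $t$ has law $\bar\nu_{J_t}$. ∎

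### E.4 Step-3: Double the Signal

Encode an unknown bit as a sign $\sigma\in\{\pm1\}$. For a sufficiently small constant $e_*>0$, use phases $j=0,\dots,n$ with

$$z_j=1+\sigma e_j,\qquad e_j=2^{j-n}e_* .$$

We claim that the tape of phase $j<n$ yields an exact sample of $p_{z_{j+1}}$, by a procedure that does not know $\sigma$.

The law $p_z$ is that of a difference of two independent geometric variables with ratios $\rho z$ and $\rho/z$. It therefore suffices to produce independent bits with success probability $r_\sigma$, where $r_+$ and $r_-$ are known and within $O(e_j)$ of $\rho$.

A tape entry $U$ has mean $q_\sigma$, where $q_\pm$ are known and $q_+-q_-=\Theta(e_j)$. Draw a sign with conditional mean $U-(q_++q_-)/2$. Its mean is $\sigma b$ for a known $b=\Theta(e_j)$.

The majority of three independent such signs replaces $b$ by $(3b-b^3)/2$. This lies between $11b/8$ and $3b/2$ when $b\le1/2$. Given a constant $C$, and with $e_*$ small enough, a constant number of iterations therefore gives a sign $\xi$ with mean $\sigma b'$, where $b'\ge Ce_j$ is known. Output $1$ with probability

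$$\frac{r_++r_-}{2}+\xi\,\frac{r_+-r_-}{2b'} .$$

For large $C$ this lies in $[0,1]$, and its mean is $r_\sigma$. This proves the claim.

The *ideal process* starts from $N_0\sim p_{z_0}$, starts each later phase in this way, and finally reports $\sigma$. Later phases depend on an earlier phase only through its tape. By Lemma 3, **all its views are independent, with laws that do not depend on $\sigma$**.

A program of size $\mathrm{poly}(n)$ simulates the ideal process, without knowing $\sigma$, with four changes.

- It draws the first $N_0$ from $p_1$. This costs $O(2^{-n})$ in total variation.
- It uses only tape entries actually collected. Except with probability $e^{-\Omega(n)}$, the geometric variables are $O(n)$ and consume $O(n)$ entries. Each call has $x=x^*$ with conditional probability at least $\omega(x^*)/2$. So $M=O(n)$ calls supply enough entries, except with probability $e^{-\Omega(n)}$.
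- It samples from tables rounded to $O(n)$ bits. Only $|N|=O(n)$ needs to be tabulated, since a call changes $N$ by at most one.
- It estimates $\sigma$ from $n$ entries of the last tape. There $q_+-q_-=\Omega(1)$, so the error probability is $e^{-\Omega(n)}$.

The calls and the reported sign are thus within $e^{-\Omega(n)}$ of the ideal process in total variation.

### E.5 Step-4: Lower-Bound the Number of Episodes

The full program runs Step-3 separately for bits $\beta_0,\dots,\beta_n$ and obtains estimates $\hat\beta$. It then reads $n$ actions $g$ and outputs

$$o=\hat\beta_0\wedge\mathbf 1\{g=(\hat\beta_1,\dots,\hat\beta_n)\}.$$

Let $X$ list the inputs and outputs of all calls. With probability $2^{-n}$, we let the program instead choose all call inputs and $\hat\beta$ uniformly. Then every value of $(X,\hat\beta)$ that is possible in the ideal process is also possible in the real one.

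Implement the program as in Appendix B. For each call, decode its $m$ input wires by complete $b$-ary trees whose roots lie in one layer. Here $b=k+2$, $w$ is a large power of $b$, and each wire feeds at most one tree. A query $j$ levels below the roots covers $wb^{-j}$ shares. The number of covered shares among the $m$ inputs is therefore at most

$$\frac{kb}{b-1}\,w+3mkD<(k+1)w \tag{7}$$

for large $w$. So at most $k$ inputs of each call are open. Coin wires feed no trees, so their covered shares are fair bits independent of all wire values.

Fix a policy $\pi$. The agent cannot influence $(X,\hat\beta)$. By Lemma 2 and (3),

$$\Pr^\pi(\tau\mid X,\hat\beta)=\pi(\tau)\,Q_\tau\big(((x_t)_{J_t},y_t)_t,\;o\big).$$

The sets $J_t$ are determined by $\tau$ and have size at most $k$. The function $Q_\tau$ does not depend on $\beta$.

Apply this probability kernel to the ideal law of $(X,\hat\beta)$, under which $\hat\beta=\beta$. The resulting *ideal episode* is within $\delta_n=e^{-\Omega(n)}$ of the real one, for every policy. By Step-3, the probability of an ideal transcript depends on $\beta$ only through $o$.

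The comparison with the null model in Appendix C now applies to ideal episodes. After $T$ real episodes, the expected value of the learner's output policy, averaged over passwords, is therefore at most $(T+1)(2^{-n}+\delta_n)$. The optimal value is at least $1-\delta_n$. A successful learner must have

$$(T+1)(2^{-n}+\delta_n)\ge\tfrac23\left(\tfrac12-\delta_n\right),$$

which gives $T\ge2^{\Omega(n)}$. ∎

## F PROOFS OF PROPOSITION 1 AND THE COROLLARIES

**Proposition 1.** Fix the actions and induct on $h$. Let $\mu$ be the common law of $s_{h-1}$. At one site, let $f(x),f'(x)$ be the probabilities that the two rules output $1$. Their odds differ by a factor $e^{\ell(x)}$ with $\ell$ affine.

One query in each of two consecutive steps determines $\mathbb E[y]$ and every $\mathbb E[x_jy]$. Hence $\mathbb E_\mu[(f-f')\ell]=0$. The integrand is positive wherever $f\ne f'$. So the rules agree on the support of $\mu$, which completes the induction. ∎

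**Corollary 1.** The upper bounds follow from Lemma 1 and Theorem 2. For the lower bounds we apply Theorem 3 with $\omega\equiv1$.

If $\kappa(x)=\mathbf 1\{x=0\}$, then $\gamma(x)=(-1)^{\sum_jx_j}$ satisfies (2) for $k=m-1$.

Next let $\kappa(x)=\exp(\sum_j\theta_jx_j)$ and $m\ge2k+1$. In coordinate $j$, the vectors $u=(1,-1)$ and $v_j=(1,-e^{-\theta_j})$ form a basis of $\mathbb R^2$, since $\theta_j\ne0$. Expand $\omega$ in the product basis, and let $\gamma$ be the sum of the terms with more than $k$ factors $u$.

Each term of $\gamma$ has a factor $u$ outside $J$, so $\gamma_J=0$. Each term of $\omega-\gamma$ has at least $m-k>k$ factors $v_j$, and hence one outside $J$. Multiplication by $\kappa$ turns that factor into $(1,-1)$. Thus $(\kappa(\omega-\gamma))_J=0$, and (2) holds.

With small nonzero weights and $z$ near $1$, these rules lie in $\mathcal L_{m,\lambda}$. This gives the last lower bound. ∎

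**Corollary 2.** Take $m=6k+1$ and $\kappa(x)=\mathbf 1\{x=0\}$, which is $6k$-maskable. Build the network of Appendix E with $b=2$, against $3k$ queries per layer. The count in (7) becomes $6kw+9mkD<(6k+1)w$. So at most $6k$ inputs of each call are open.

Insert an intermediate layer before each layer. Compute each two-input gate as an OR of at most four conjunctions of literals stored in that layer. Let each unknown rule read copies of its parents stored there. An intermediate sub-state is a function of at most two sub-states of the preceding layer. Hence the answers to any fixed schedule of $k$ queries per new layer are determined by $3k$ queries per original layer, and the proof in Appendix E applies.

Every rule is now a constant, an action bit, a fair coin, an AND or OR of literals, or a rule with odds $z\mathbf 1\{x=0\}$. Each is within $e^{-n}$ of a logistic rule with the same parents and weights $O(n)$. Making these replacements changes the law of an episode by at most $\mathrm{poly}(n)e^{-n}$, which is absorbed in $\delta_n$. ∎
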